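# EXACT ASYMPTOTIC MINIMAX ERROR OF LINEAR BIVARIATE DENSITY ESTIMATES MADE OF $r$ TENSOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhn's bicubic spline density estimate [1] is a tensor product of two univariate linear estimates, and its mean square error is $O(n^{-1/3})$. We find the smallest asymptotic error, constant included, that can be had from any given number of such products. The setting has three parts.

(a) The density $f$ lives on the unit square and has marginals $f_1,f_2$. For a fixed, known $M>0$,
$$J(f)=\int_0^1 (f_1')^2+\int_0^1 (f_2')^2+\int_0^1\!\!\int_0^1\Big(\frac{\partial^2 f}{\partial x\,\partial y}\Big)^2\le M^2 .$$

(b) At each point, the estimate is the sample mean of a nonrandom weight function which is a sum of at most $r$ products $v(x)w(y)$.

(c) $R_n(r)$ is the least mean square error that such an estimate can guarantee at all points for all such densities.

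We give a formula which is asymptotic to $R_n(r)$ as $n\to\infty$, uniformly in $r\ge1$. In particular, if $r/\log n\to\rho$, the efficiency relative to the best unrestricted linear estimate satisfies
$$\frac{R_n(\infty)}{R_n(r)}\longrightarrow\prod_{k=1}^\infty\tanh^2(k\pi^2\rho),$$
whatever the value of $M$. An explicit estimate attains the bound.

## Introduction

There are four sections and an appendix. The first section sets up the problem. The second proves the lower bound by turning an arbitrary sum of $r$ products into a sum of $r$ hyperbolic secants which must stay above a constant. The third constructs an estimate from $r$ bandwidths in geometric progression. The main results, Theorems 4.1 and 4.2, are in the fourth. The appendix solves the extremal problem for hyperbolic secants.

Kuhn [1] used the product form to avoid matrix inversion, and his Theorem 4.2 bounds the error in the criterion (c). That sums of products can approximate much better than one product goes back to Smolyak [2]. Density and intensity estimation under mixed smoothness are studied in [3], [4] and [5]. Those papers concern rates under integrated losses and do not limit the number of products. Exact constants for unrestricted linear estimates of a density at a point were found, for other classes, by Sacks and Ylvisaker [6] and Donoho and Liu [7]. Sums of $r$ products do not form a convex set, so the duality available in the unrestricted problem is lost. We know of no earlier exact constant under this restriction.

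The quadratic problem behind our results is one of low rank approximation, in an energy norm, to the solution of a Lyapunov equation. Benner and Breiten [8] give conditions for local optimality in such problems. Beckermann and Townsend [9] bound the singular values of the solutions by Zolotarev numbers. Here the value of the global minimum is needed.

Two devices are borrowed. The products with geometrically spaced zeros in the third section are those of Newman [10]. The appendix compares an extremal function with its translate by the smallest gap, a method from the theory of optimal quadrature and widths (Zhensykbaev [11], Pinkus [12]). Theorem A.1 is closely related to Osipenko's results on Blaschke products of least norm [13]. The corresponding problem with equal weights is treated in [14].

## The Minimax Problem for Estimates of Rank $r$

Let $H_1$ be the Sobolev space on $[0,1]$ with norm $\|g\|^2=(\int g)^2+\int (g')^2$, and let $H=H_1\otimes H_1$. A density in $H$ has $\|f\|^2=1+J(f)$. Put
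$$\phi_0=1,\quad \lambda_0=1,\qquad \phi_j(x)=\sqrt2\cos \pi jx,\quad \lambda_j=\pi^2j^2\quad (j\ne0).$$
If $f=\sum_{j,k\ge0}f_{jk}\,\phi_j\otimes\phi_k$, then $\|f\|^2=\sum\lambda_j\lambda_kf_{jk}^2$. Integration by parts shows that evaluation at $0$ is represented in $H_1$ by
$$K(x)=\tfrac43-x+\tfrac12x^2,\qquad \kappa:=\|K\|^2=K(0)=\sum_{j\in\mathbb Z}\lambda_j^{-1}=\tfrac43 .$$

Let $\mathcal F$ be the set of densities in $H$ with $J(f)\le M^2$, and let $Z_1,\dots,Z_n$ be independent with density $f$. A *linear estimate* has the form
$$\hat f(s)=\frac1n\sum_{l=1}^nW_s(Z_l),$$
where $W_s\in L^2([0,1]^2)$ is nonrandom and may depend on $n$ and $M$. It has *rank at most $r$* if every $W_s$ is a sum of $r$ products $v\otimes w$. The factors may depend on $s$ in any way. Kuhn's estimate has rank one, by [1], Propositions 1.1 and 2.4. Define
$$R_n(r)=\inf_{\operatorname{rank}\hat f\le r}\ \sup_{f\in\mathcal F}\ \sup_{s\in[0,1]^2}E\,(\hat f(s)-f(s))^2, \tag{1.1}$$
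and let $R_n(\infty)$ be the infimum over all linear estimates.

A least favorable density spends part $a$ of its roughness on the bias, and the rest on being large, which raises the variance. For $0\le a\le M^2$ we therefore let
$$\beta(a)=\sup\{\|f\|_\infty: f\text{ a density},\ J(f)\le M^2-a\}. \tag{1.2}$$

**Lemma 1.1** In (1.2), $\|f\|_\infty$ may be replaced by $f(0,0)$. The function $\beta$ is concave and continuous, and
$$1\le\beta(a)\le1+\sqrt{7(M^2-a)/9},$$
with equality on the right if $M^2-a\le8$.

**Proof** For $u\in[0,1]$ let $(P_ug)(x)=u\,g(u-ux)+(1-u)\,g(u+(1-u)x)$. This map preserves positivity and integrals, and $(P_ug)(0)=g(u)$. By Jensen's inequality it does not increase $\int(g')^2$. Thus $P_{s_1}\otimes P_{s_2}$ moves the value $f(s)$ to the origin without increasing $J$.

Concavity now follows from the convexity of $J$. The upper bound follows from $f(0,0)-1=\langle f-1,K\otimes K-1\rangle$ and $\|K\otimes K-1\|^2=7/9$. Definition (1.2) and these two facts extend to all $a\le M^2$, so they imply continuity. Finally $K\ge5/6$, so $1+c(K\otimes K-1)$ is a density for $0\le c\le36/11$. This gives the case of equality. QED

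Let $\theta_r=r/(2r+1)$ and $\theta_\infty=1/2$. Let $a_r$ maximize $a^{1-\theta_r}\beta(a)^{\theta_r}$, and put $\beta_r=\beta(a_r)$. The logarithm of this function is strictly concave. Hence $a_r$ is unique and positive, and $a_r\to a_\infty>0$. Since the region under the graph of $\beta$ is convex, the first order condition gives
$$(1-\theta_r)\frac a{a_r}+\theta_r\frac{\beta(a)}{\beta_r}\le1\qquad(0\le a\le M^2). \tag{1.3}$$

For $f\in\mathcal F$, let $f_{[N]}$ be the partial cosine sum over $j,k\le N$. By Schwarz's inequality $\|f-f_{[N]}\|_\infty\le\delta_N$, where $0<\delta_N\to0$ and $\delta_N$ does not depend on $f$. Thus $f^N=(f_{[N]}+2\delta_N)/(1+2\delta_N)$ is a strictly positive density, and
$$J(f^N)\le J(f)-\|f-f_{[N]}\|^2,\qquad f\le(1+2\delta_N)f^N. \tag{1.4}$$

The answer will be expressed through
$$\sigma(T)=\sum_{k=0}^\infty\operatorname{sech}\frac{(2k+1)T}4,\qquad \eta(T)=\frac{T\sigma(T)}\pi=\prod_{k=1}^\infty\tanh^2\frac{k\pi^2}T. \tag{1.5}$$
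The last equality is proved in Lemma A.2. The function $\eta$ is continuous and decreasing, with $\eta(0+)=1$, and $\sigma(T)\sim2e^{-T/4}$ as $T\to\infty$. For $0<t<1$ put
$$\Lambda=\log\frac{(2\kappa)^4}t,\qquad T=\frac\Lambda{r+\frac12},\qquad q=q_r(t)=\frac{(r+\frac12)\sqrt t}{\sigma(T)}=\frac{\sqrt t\,\Lambda}{\pi\eta(T)}. \tag{1.6}$$

To prove a limit statement uniformly in $r$, it suffices to consider sequences $(t,r)$ with $t\to0$ along which $\theta_r$ converges and $T$ converges in $[0,\infty]$. We do so throughout. Constants denoted by $C$ do not depend on $n$, $t$ or $r$.

**Lemma 1.2** As $t\to0$, uniformly in $r$, we have $q\to0$ and $q/\sqrt t\to\infty$. Also $q_r(ct)\sim c^{\theta_r}q_r(t)$, uniformly for $c$ in compact subsets of $(0,\infty)$.

**Proof** We have $\sqrt t\Lambda/\pi\le q_r(t)\le q_1(t)=O(t^{1/3})$. Replacing $t$ by $ct$ subtracts $(\log c)/(r+\frac12)$ from $T$. If $T\to\infty$, use $\sigma(T)\sim2e^{-T/4}$. If $T$ is bounded, then $r\to\infty$, and the continuity of $\eta$ applies. QED

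## The Lower Bound

Fix $h_0\in(0,1]$. Let $H'\subset H_1$ be spanned by $K$ and the functions that vanish on $[h_0,1]$. Let $\omega$ equal $1$ on $[0,h_0]$ and a positive constant elsewhere. Write $\|\cdot\|_*$ for the norm in the dual of $H'$. Each $v\in L^2$ acts on $H'$ by integration. Evaluation at $0$ is denoted by $\delta$, and $\|\delta\|_*^2=\kappa$. Define
$$\Phi(\tau)=\inf_{v\in L^2}\Big\{\|v-\delta\|_*^2+\tau\int v^2\omega\Big\},$$
$$Q_t(W)=\sup_{g\in H'\otimes H',\ \|g\|\le1}\Big(\int Wg-g(0,0)\Big)^2+t\int W^2\,\omega\otimes\omega .$$
The function $\Phi$ is nondecreasing and at most $\kappa$. If $h_0=1$, then $H'=H_1$ and $\omega=1$.

**Lemma 2.1** $\ \liminf_{\tau\to0}\Phi(\tau)/\sqrt\tau\ge1$.

**Proof** Let $z=\sqrt\tau$ and $u(x)=(e^{-x/z}-e^{-h_0/z})_+$. Schwarz's inequality, applied to $u(0)=(\delta-v)(u)+\int vu$, gives
$$u(0)^2\le\Phi(\tau)\Big(\|u\|^2+\tau^{-1}\!\int u^2\Big)\le\Phi(\tau)\,(z^2+1/z).$$
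Since $u(0)\to1$, the result follows. QED

**Lemma 2.2** If $W$ has rank at most $r$, there are $c_0\ge0$ and at most $r$ pairs $c_\nu\ge0$, $d_\nu>0$ such that $c_0+\sum c_\nu=\kappa$ and
$$Q_t(W)\ge\kappa c_0+\sum c_\nu\Phi(td_\nu), \tag{2.1}$$
$$c_0+\sum c_\nu\frac{\tau d_\nu}{1+\tau d_\nu}\ge\Phi(\tau)\qquad\text{for all }\tau>0. \tag{2.2}$$

**Proof** By simultaneous diagonalization, write $W=\sum v_\nu\otimes w_\nu$ with the $v_\nu$ orthogonal both in $L^2(\omega)$ and for $\langle\cdot,\cdot\rangle_*$. Discard the terms with $\|v_\nu\|_*=0$, which does not increase $Q_t$. Normalize the others so that $\|v_\nu\|_*=1$. Put
$$\gamma_\nu=\langle\delta,v_\nu\rangle_*,\quad c_\nu=\gamma_\nu^2,\quad d_\nu=\int v_\nu^2\omega,\quad c_0=\Big\|\delta-\sum\gamma_\nu v_\nu\Big\|_*^2 .$$
Orthogonality gives
$$Q_t(W)\ge\kappa c_0+\sum\Big(\|w_\nu-\gamma_\nu\delta\|_*^2+td_\nu\int w_\nu^2\omega\Big),$$
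and (2.1) follows. For (2.2), take $v=\sum\gamma_\nu v_\nu/(1+\tau d_\nu)$ in the definition of $\Phi$. QED

**Prop. 2.1** As $t\to0$, we have $Q_t(W)\ge(1-o(1))\,q_r(t)$, uniformly in $r$ and in $W$ of rank at most $r$.

**Proof** Fix $0<\varepsilon<1/2$. By Lemma 2.1, choose $x_0\ge0$ such that $\Phi(\tau)\ge(1-\varepsilon)\sqrt\tau$ for $\tau\le\tau_0=e^{-x_0}$.

Delete each pair of Lemma 2.2 with $td_\nu>\tau_0$, and add its $c_\nu$ to $c_0$. This preserves (2.2). If nothing was deleted, put $\kappa'=\kappa$ and $r'=r$. Otherwise put $\kappa'=\Phi(\tau_0)$ and $r'=r-1$. At most $r'$ pairs remain. Let
$$b_\nu=c_\nu\sqrt{d_\nu},\quad p_\nu=\log d_\nu,\quad X=\log\frac1t,\quad \psi(x)=\frac1{2\cosh(x/2)} .$$
Then (2.1), and (2.2) with $\tau=e^{-x}$, yield
$$Q_t(W)\ge\kappa'c_0+(1-\varepsilon)\sqrt t\sum b_\nu, \tag{2.3}$$
$$c_0e^{x/2}+\sum b_\nu\psi(x-p_\nu)\ge1-\varepsilon\qquad(x\ge x_0). \tag{2.4}$$

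*Case 1: $T$ is bounded.* We may assume $Q_t(W)\le2q$, so that $c_0\le C\sqrt t\,X$. On the interval $[x_0,X-4\log X]$ the first term of (2.4) is then at most $C/X$. Let $Y$ be the length of this interval. For small $t$, Theorem A.1 gives
$$\sum b_\nu\ge(1-2\varepsilon)\frac Y{\pi\eta(Y/r)} .$$
Here $Y\sim\Lambda$ and $Y/r-T\to0$. By (2.3), $Q_t(W)\ge(1-3\varepsilon-o(1))q$.

*Case 2: $T\to\infty$.* Let
$$G(x)=c_0e^{x/2}+\sum b_\nu e^{-|x-p_\nu|/2},\qquad P=X+2\log(2\kappa').$$
Since $\psi(x)\le e^{-|x|/2}$, we have $G\ge1-\varepsilon$ on $[x_0,\infty)$. By (2.3),
$$\int_{-\infty}^PG\le\frac{4\kappa'c_0}{\sqrt t}+4\sum b_\nu\le\frac{4Q_t(W)}{(1-\varepsilon)\sqrt t}. \tag{2.5}$$

Let $p$ be the least $p_\nu$, or $\infty$ if there is none. Put $y=\min(P,\max(p,x_0))$ and $\ell_0=y+2\log(2\kappa)\ge0$. To the left of $p$ we have $G(x)=\kappa e^{x/2}$, while $p<x_0$ implies $y=x_0$. In either event,
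$$\int_{-\infty}^yG\ge2\kappa e^{y/2}-C\ge2\sinh(\ell_0/2)-C.$$
The points $p_\nu$ cut $[y,P]$ into at most $r'$ intervals. Call their lengths $\ell_1,\dots,\ell_{r'}$, allowing zeros. On each interval $G$ is a combination of $e^{x/2}$ and $e^{-x/2}$. Its integral there is therefore $4\sinh(\ell_\nu/4)$ times its value at the midpoint. Also
$$\ell_0+\ell_1+\dots+\ell_{r'}=\Lambda':=\Lambda-2\log(\kappa/\kappa').$$
Jensen's inequality, with weights $\frac12,1,\dots,1$, now gives
$$\int_{-\infty}^PG\ge4(1-\varepsilon)(r'+\tfrac12)\sinh\frac{\Lambda'}{4(r'+\frac12)}-C. \tag{2.6}$$

If $r'=r$, the argument of $\sinh$ is $T/4$. If $r'=r-1$, it is $T/4+(T-C')/(4r-2)$, where $C'=2\log(\kappa/\kappa')$. For $u,w\ge0$ we have $\sinh(u+w)\ge(1+w)\sinh u$. Hence, once $T\ge C'+4$, the right side of (2.6) is at least $4(1-\varepsilon)(r+\frac12)\sinh(T/4)-C$ for either value of $r'$.

Since $\sinh(T/4)\sim1/\sigma(T)$, comparison with (2.5) gives $Q_t(W)\ge((1-\varepsilon)^2-o(1))q$. Let $\varepsilon\to0$ in both cases. QED

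We next transfer this bound to the density problem.

**Prop. 2.2** Let $W$ have rank at most $r$. Let $R$ be the supremum over $\mathcal F$ of the mean square error of $n^{-1}\sum W(Z_l)$ as an estimate of $f(0,0)$. As $n\to\infty$, uniformly in $r$ and $W$,
$$R\ge(1-o(1))\,a_r\,q_r\Big(\frac{\beta_r}{na_r}\Big).$$

**Proof** Along a subsequence, $a_r\to a_*>0$ and $\beta_r\to\beta_*=\beta(a_*)$. We may assume $R\to0$. Let $L(g)=\int Wg-g(0,0)$. Then $|L(f)|\le\sqrt R$ on $\mathcal F$. The class $\mathcal F$ contains $1+g$ whenever $\int g=0$ and $\|g\|$ is small, so $|L(g)|\le C\sqrt R\,\|g\|$ on $H$.

Fix $0<\varepsilon<1$. By Lemma 1.1 and (1.4), there is a strictly positive density $f_0$ which is a cosine polynomial and satisfies
$$J(f_0)\le M^2-a_*,\qquad f_0(0,0)>(1-\varepsilon)\beta_* .$$
For small $h_0$ we can choose $\omega$ so that $f_0\ge(1-\varepsilon)\beta_*\,\omega\otimes\omega$.

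Let $\mathcal G_1$ be the orthogonal complement of $K$ in $H'$. Let $\mathcal G$ be that of $K\otimes K$ in $H'\otimes H'$. Their elements vanish at the origin. Suppose $g=cK+u\in\mathcal G_1$ with $u=0$ on $[h_0,1]$. Then
$$\kappa|c|=|u(0)|\le\|u\|_\infty\le\sqrt{h_0}\,(\|g\|+|c|\sqrt\kappa).$$
Hence $\|g\|_\infty\le C\sqrt{h_0}\|g\|$, with $C$ absolute. Since $\mathcal G=(\mathcal G_1\otimes H')\oplus(K\otimes\mathcal G_1)$, a bound of the same form holds on $\mathcal G$.

Take $g\in\mathcal G$ with $\|g\|^2=(1-\varepsilon)a_*$, and put $g_0=g-\int g$. Because $f_0$ is a cosine polynomial, $|\langle f_0,g_0\rangle|$ is at most a constant times $\|g\|_\infty$. So we can fix $h_0$ small enough that $f_0\pm g_0\in\mathcal F$ and $\|g\|_\infty\le\varepsilon$ for all such $g$.

The mean square error at $f$ is $L(f)^2+n^{-1}\{\int W^2f-(\int Wf)^2\}$, and $\int Wf$ is bounded. Averaging over $f_0\pm g_0$ gives
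$$R+\frac Cn\ge L(g_0)^2+\frac1n\int W^2f_0 .$$
Moreover $|L(g_0)|\le\sqrt R$ and $|L(g)-L(g_0)|\le\varepsilon\sqrt R$. With $t_*=\beta_*/(na_*)$, the supremum over $g$ yields
$$(1+3\varepsilon)R+\frac Cn\ge(1-\varepsilon)a_*\Big(\|L|_{\mathcal G}\|^2+t_*\int W^2\,\omega\otimes\omega\Big). \tag{2.7}$$

Let $c=\kappa^2/\int W\,(K\otimes K)$, which tends to $1$. The error functional of $cW$ vanishes at $K\otimes K$ and equals $cL$ on $\mathcal G$. The bracket in (2.7) is therefore $c^{-2}Q_{t_*}(cW)$. Apply Prop. 2.1 and Lemma 1.2, and let $\varepsilon\to0$. QED

## Construction of an Optimal Estimate

Let $\hat f_{jk}$ be the sample mean of $\phi_j\otimes\phi_k$. We use estimates
$$\hat f(s)=\sum_{j,k\ge0}m_{jk}\,\hat f_{jk}\,\phi_j(s_1)\phi_k(s_2). \tag{3.1}$$
If the matrix $[m_{jk}]$ has rank at most $r$, so does the estimate. Extend $m_{jk}$ evenly in each index, and put
$$A=\sum_{j,k\in\mathbb Z}\frac{(1-m_{jk})^2}{\lambda_j\lambda_k},\qquad B=\sum_{j,k\in\mathbb Z}m_{jk}^2 .$$
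Then $A+tB=Q_t(W_{(0,0)})$ when $h_0=1$.

Let $e_h(\xi)=1/(1+h^2\xi^2)$, the Fourier transform of the double exponential kernel of bandwidth $h$. The columns of our matrix will be combinations of $e_{h_1},\dots,e_{h_r}$, evaluated at $\xi=\pi j$.

A sum $\sum_{j\in\mathbb Z}F(\pi j)$ differs from $\pi^{-1}\int F$ by at most the total variation of $F$. Thus, as $h\to0$,
$$\sum_{j\in\mathbb Z}\frac{(1-e_h(\pi j))^2}{\lambda_j}\sim\frac h2,\qquad\sum_{j\in\mathbb Z}e_h(\pi j)^2\sim\frac1{2h}. \tag{3.2}$$

For $h_1>\dots>h_r>0$ and $z>0$, define
$$\zeta=\prod_{\nu=1}^r\frac{z-h_\nu}{z+h_\nu},\qquad D(z)=z\,\frac{1+\zeta^2}{1-\zeta^2},\qquad\gamma=\frac{2z\zeta}{\zeta^2-1},$$
$$S(\xi)=\sin\Big(2\sum_{\nu=1}^r\arctan h_\nu\xi\Big),\qquad\mu_z(\xi)=\frac{1-\gamma\,\xi S(\xi)}{1+z^2\xi^2}.$$

**Lemma 3.1** (a) $\mu_z$ is a linear combination of $e_{h_1},\dots,e_{h_r}$.

(b) $|1-\mu_z(\xi)|\le D(z)|\xi|$, and
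$$\sum_{j\in\mathbb Z}\Big\{\frac{(1-\mu_z(\pi j))^2}{\lambda_j}+z^2\mu_z(\pi j)^2\Big\}\le D(z)+6rD(z)^2 .$$

(c) $D(z)$ is nondecreasing, $D(z)/z^2$ is nonincreasing, and $D(h_\nu)=h_\nu$.

**Proof** (a) If $\zeta=0$, then $z$ is one of the $h_\nu$ and $\mu_z=e_z$. In general, let $E(\xi)=\prod(1+ih_\nu\xi)/(1-ih_\nu\xi)$. Then $S=(E-E^{-1})/2i$ and $E(i/z)=\zeta$. The function $\xi S(\xi)$ is even, rational and bounded at infinity, with simple poles at $\pm i/h_\nu$ only. If $\zeta\ne0$, it equals $1/\gamma$ at $\pm i/z$, so $\mu_z$ has no pole there. Partial fractions give (a).

(b) Expanding the squares shows that
$$\frac{(1-\mu_z)^2}{\xi^2}+z^2\mu_z^2=\frac{z^2+\gamma^2S^2}{1+z^2\xi^2},\qquad z^2+\gamma^2=D^2. \tag{3.3}$$
This gives the first inequality. The summands in the second are the values of the function (3.3) at $\pi j$, including $j=0$.

The function $E$ is bounded and analytic in the upper half plane, and $S^2=(1-\operatorname{Re}E^2)/2$ on the real line. By Poisson's integral formula, $\pi^{-1}$ times the integral of (3.3) is
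$$z+\gamma^2(1-\zeta^2)/(2z)=D.$$
The variation of $S^2$ is $4r$, so that of (3.3) is at most $(4r+2)D^2$.

(c) If $\operatorname{Re}z>0$ then $|\zeta|<1$. Thus $D(z)/z$ maps the right half plane into itself. The Schwarz–Pick lemma gives $|d\log(D/z)/d\log z|\le1$ for $z>0$, which proves both monotonicity statements. At $z=h_\nu$ we have $\zeta=0$. QED

**Lemma 3.2** Let $h_\nu=h_1e^{-(\nu-1)T/2}$ and $\varepsilon_\nu=e^{-\min(\nu,r-\nu)T/2}$. For $1\le\nu<r$,
$$\frac2\pi\int_{h_{\nu+1}}^{h_\nu}\frac{D(z)}{z^2}\,dz\le\frac1{(1-\varepsilon_\nu)\,\sigma(T)} .$$

**Proof** Put $x=-2\log z$, and $x_l=-2\log h_1+(l-1)T$ for $l\in\mathbb Z$. Let
$$\Gamma(x)=-\log\tanh(|x|/4)=2\operatorname{artanh}e^{-|x|/2}.$$
Then $D(z)/z=\coth U(x)$, where $U(x)=\sum_{l=1}^r\Gamma(x-x_l)$. The left side of the inequality is $\pi^{-1}\int_{x_\nu}^{x_{\nu+1}}\coth U$.

Let $U_\infty$ be the same sum over all $l\in\mathbb Z$. For $u,w>0$ we have $\Gamma(u+w)\le e^{-w/2}\Gamma(u)$. Applying this to the terms $l\le0$ and $l>r$ gives $U\ge(1-\varepsilon_\nu)U_\infty$ on $(x_\nu,x_{\nu+1})$. Since $u\coth u$ increases, $\coth U\le(1-\varepsilon_\nu)^{-1}\coth U_\infty$ there. By Lemma A.2(b), the integral of $\coth U_\infty$ over a period is $\pi/\sigma(T)$. QED

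We can now define the estimate. Suppose that $t\to0$ and that $T$ has a limit in $(0,\infty]$. Take $h_1=2\kappa e^{-T/2}$ if the limit is infinite, and $h_1=\Lambda^{-1/2}$ if it is finite. Put
$$h_\nu=h_1e^{-(\nu-1)T/2},\qquad h'=\sqrt{t/(2\kappa h_1)},\qquad z_k=\pi|k|\sqrt t,$$
$$m_{jk}=\begin{cases}e_{h_r}(\pi j)&\text{if }z_k\le h_r,\\ \mu_{z_k}(\pi j)&\text{if }h_r<z_k\le h_1,\\ e_{h_1}(\pi j)\,e_{h'}(\pi k)&\text{if }z_k>h_1.\end{cases} \tag{3.4}$$
By Lemma 3.1(a), this matrix has rank at most $r$.

**Prop. 3.1** Under these assumptions,
$$A=(1-\theta_r+o(1))\,q,\qquad tB=(\theta_r+o(1))\,q,$$
and $(1-m_{jk})^2=o(q)$ for each fixed $(j,k)$.

**Proof** If $T\to\infty$, then
$$h_r=h'=\frac{\sqrt t\,e^{T/4}}{2\kappa}\sim\frac{\sqrt t}{\kappa\,\sigma(T)}. \tag{3.5}$$
If $T$ is bounded, then $h_r\asymp\sqrt{t/\Lambda}$, $h'\asymp\sqrt t\,\Lambda^{1/4}$ and $q\asymp\sqrt t\,\Lambda$. In both cases
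$$h_1\to0,\quad h_1/\sqrt t\to\infty,\quad h_r+h'=O(q),\quad t/h_r=o(q).$$
We bound the contributions of the three lines of (3.4) to $A+tB$.

The first line covers at most $1+2h_r/(\pi\sqrt t)$ values of $k$. By (3.2), it contributes at most
$$(1+o(1))\,\kappa h_r/2+O(t/h_r+\sqrt t)=\kappa h_r/2+o(q).$$

In the third line, $0\le1-m_{jk}\le(1-e_{h'}(\pi k))+(1-e_{h_1}(\pi j))$. The sum of $1/\lambda_k$ over this range is $O(\sqrt t/h_1)$. By (3.2) and Minkowski's inequality, the contribution to $A$ is at most $\kappa h'/2+o(q)$. The contribution to $tB$ is at most $(1+o(1))\,t/(4h_1h')=\kappa h'/2+o(q)$.

In the second line, column $k$ contributes at most $tz_k^{-2}D(z_k)(1+6rD(z_k))$, by Lemma 3.1(b). Group the columns according to $h_{\nu+1}<z_k\le h_\nu$. Lemma 3.1(c) allows comparison with an integral, and Lemma 3.2 bounds the total by
$$\sum_{\nu=1}^{r-1}(1+6rh_\nu)\Big(\frac{2t}{h_{\nu+1}}+\frac{\sqrt t}{(1-\varepsilon_\nu)\sigma(T)}\Big). \tag{3.6}$$
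Since $T$ is bounded away from zero, the $\varepsilon_\nu$ are bounded away from one, and
$$\sum h_\nu=o(1),\qquad\sum\frac t{h_{\nu+1}}=o(q),\qquad\sum\varepsilon_\nu=O(e^{-T/2})=o(r),$$
$$rt\sum\frac{h_\nu}{h_{\nu+1}}\le r^2te^{T/2}=O(q^2).$$
Hence (3.6) equals $(r-1)\sqrt t/\sigma(T)+o(q)$.

Adding the three parts,
$$A+tB\le\frac{\kappa h_r}2+\kappa h'+\frac{(r-1)\sqrt t}{\sigma(T)}+o(q)=(1+o(1))\,q .$$
The last step uses (3.5) if $T\to\infty$. If $T$ is bounded, it uses $r\to\infty$ and $h_r+h'=o(q)$.

On the other hand, Prop. 2.1 with $h_0=1$ and Lemma 1.2 give $A+ctB\ge(c^\theta-o(1))q$ for every $c>0$, where $\theta=\lim\theta_r$. So $(A+tB)/q\to1$, and each limit point $y$ of $tB/q$ satisfies $1+(c-1)y\ge c^\theta$ for all $c>0$. This forces $y=\theta$.

Finally, fix $(j,k)$. It eventually lies in the first line of (3.4) if $T\to\infty$, and in one of the first two lines otherwise. In the first line, $|1-m_{jk}|=O(h_r^2)$. In the second, with $T$ bounded, Lemma 3.1 gives $|1-m_{jk}|\le\pi|j|e^{T/2}z_k=O(\sqrt t)$. Both bounds are $o(\sqrt q)$. QED

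## The Exact Error Bound

**Theorem 4.1** Fix $M>0$, and let $\Lambda=\log\big((8/3)^4\,na_r/\beta_r\big)$. As $n\to\infty$, uniformly in $r\ge1$,
$$R_n(r)=(1+o(1))\,\frac\Lambda\pi\sqrt{\frac{a_r\beta_r}n}\ \prod_{k=1}^\infty\coth^2\frac{k\pi^2(r+\frac12)}\Lambda . \tag{4.1}$$

**Proof** With $t=\beta_r/(na_r)$, the assertion is that $R_n(r)\sim a_rq$. The lower bound is Prop. 2.2.

For the upper bound, suppose first that $\lim T>0$, and use the estimate given by (3.1) and (3.4). Fix $N$. For $f\in\mathcal F$ put $a=\|f-f_{[N]}\|^2$. By (1.4), $\|f\|_\infty\le(1+2\delta_N)\beta(a)$. Since $\phi_j(x)^2\le\phi_j(0)^2$, the variance at any point is at most $\|f\|_\infty B/n$.

The terms with $j,k\le N$ contribute $o(\sqrt q)$ to the bias, uniformly in $f$ and $s$, by Prop. 3.1. The other terms contribute at most $\sqrt{aA}$, by Schwarz's inequality. Prop. 3.1 and (1.3) now give
$$E(\hat f(s)-f(s))^2\le(1+2\delta_N)\,a_rq\Big((1-\theta_r)\frac a{a_r}+\theta_r\frac{\beta(a)}{\beta_r}\Big)+o(q)\le(1+2\delta_N+o(1))\,a_rq .$$
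Let $N\to\infty$.

If $T\to0$, fix $T_0>0$ and use the smaller rank $\lfloor(\log n)/T_0\rfloor$. Both ranks tend to infinity. The case already proved therefore gives $\limsup R_n(r)/(a_rq)\le1/\eta(T_0)$. Let $T_0\to0$. QED

**Theorem 4.2** Fix $M>0$ and let $n\to\infty$.

(a) For fixed $r$,
$$R_n(r)\sim\frac{2r+1}4\Big(\frac{64}9\,a_r^{\,r+1}\beta_r^{\,r}\Big)^{1/(2r+1)}n^{-r/(2r+1)} .$$
In particular, $R_n(1)\sim(3a_1^2\beta_1/n)^{1/3}$.

(b) $R_n(\infty)\sim\pi^{-1}\sqrt{a_\infty\beta_\infty}\ n^{-1/2}\log n$.

(c) If $r/\log n\to\rho\in[0,\infty]$, then
$$R_n(\infty)/R_n(r)\to\prod_{k=1}^\infty\tanh^2(k\pi^2\rho).$$

**Proof** Part (a) follows from Theorem 4.1, (1.6) and $\sigma(T)\sim2e^{-T/4}$.

For the upper bound in (b), let $r\to\infty$ in (4.1) with $n$ fixed. For the lower bound, note that any $W\in L^2$ is a limit of functions of finite rank. The corresponding mean square errors converge uniformly on $\mathcal F$. Since Prop. 2.2 is uniform in $r$, we may let $r\to\infty$ there too.

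Part (c) follows from (b) and (4.1). QED

**Remark** The case $r=1$ gives the best constant that any single product can put in place of the one in Theorem 4.2 of [1]. No nonrandom choice of knots, degree or end conditions in a tensor product spline estimate can do better.

**Remark** The efficiency in (c) is less than one for every finite $\rho$. Thus the best linear constant is attained if and only if $r/\log n\to\infty$. The loss is nevertheless small for quite modest $\rho$:

| $\rho$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| limiting efficiency | 0.523 | 0.924 | 0.989 | 0.9998 |

**Remark** The constants refer to the worst point of the square, which is a corner. The theorems do not cover nonlinear estimates, such as the order statistic estimates in the last section of [1].

## Appendix

Here we prove the facts about $\psi(x)=1/(2\cosh(x/2))$ that were used above. For $Y>0$ let
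$$\Psi_Y(x)=\sum_{k\in\mathbb Z}\psi(x-kY).$$
This function is even and meromorphic, has period $Y$, and satisfies $\Psi_Y(x+2\pi i)=-\Psi_Y(x)$. Its poles are simple and lie at $\pi i+Y\mathbb Z+2\pi i\mathbb Z$. Its integral over a real period is $\pi$, and $\Psi_Y(Y/2)=\sigma(Y)$.

**Lemma A.1** Let $u\not\equiv0$ be a linear combination of $N$ real translates of $\Psi_Y$. On the circle $\mathbb R/Y\mathbb Z$, counting multiplicities, $u-1$ has at most $2N$ zeros and $u$ has at most $N$.

**Proof** The function $u$ is nonconstant and elliptic, with periods $Y$ and $4\pi i$ and at most $2N$ poles in a period cell. It therefore takes each value at most $2N$ times in the cell. Each real zero $x$ of $u$ is accompanied by a zero of the same order at $x+2\pi i$. QED

**Lemma A.2** (a) The two expressions for $\eta(T)$ in (1.5) agree.

(b) If $\Pi(x)=\prod_{k\in\mathbb Z}\tanh^2((x-kT)/4)$, then
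$$\frac{1+\Pi(x)}{1-\Pi(x)}=\frac{\Psi_T(x+T/2)}{\sigma(T)} .$$

**Proof** (a) The Fourier transform of $\psi$ is $\pi\operatorname{sech}\pi\xi$. With $w=e^{-2\pi^2/T}$, Poisson summation gives the first equality in
$$\frac{T\sigma(T)}\pi=1+4\sum_{k\ge1}\frac{(-w)^k}{1+w^{2k}}=\Big(\sum_{k\in\mathbb Z}(-1)^kw^{k^2}\Big)^2=\prod_{k\ge1}\Big(\frac{1-w^k}{1+w^k}\Big)^2 .$$
The other two are the classical theta function identities of Jacobi and Gauss (see [15], Chapters 21 and 22).

(b) Call the right side $g$. It is even and elliptic of order two, with $g(0)=1$ and $g(x+2\pi i)=-g(x)$. In a period cell, $(g-1)/(g+1)$ therefore has a double zero at $0$, a double pole at $2\pi i$, and no other zeros or poles. The same is true of $\Pi$, so their ratio is constant. Both functions are inverted by the shift $2\pi i$, so the constant is $\pm1$. It is $+1$, because the mean of $g$ on the real line is $1/\eta(T)>1$. QED

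**Theorem A.1** Let $b_1,\dots,b_r\ge0$ and let $p_1,\dots,p_r$ be real. If $\sum b_\nu\psi(x-p_\nu)\ge1$ on an interval of length $Y$, then
$$\sum b_\nu\ge\frac Y{\pi\eta(Y/r)} .$$

**Proof** The function $g(x)=\sum b_\nu\Psi_Y(x-p_\nu)$ is at least $1$ on the whole circle $\mathbb R/Y\mathbb Z$. By compactness, some choice of weights and points minimizes $\sum b_\nu$ under this periodic constraint, and it suffices to treat that choice. Merge equal points and drop zero weights. There remains a set $\mathcal P$ of $N\le r$ points with positive weights.

Let $\mathcal E=\{x:g(x)=1\}$. This set is nonempty by minimality. Each of its points is a multiple zero of $g-1$, so $|\mathcal E|\le N$ by Lemma A.1.

*A dual function.* We claim that the gradient of $\sum b_\nu$ with respect to $(b,p)$ is a nonnegative combination of the gradients of $g(x)$, $x\in\mathcal E$. If not, Farkas' lemma gives a direction in which the derivative of $\sum b_\nu$ is negative and that of $g$ is nonnegative on $\mathcal E$. Adding a small positive multiple of the direction $(b,0)$ makes the latter derivative positive on a neighborhood of $\mathcal E$, while the former stays negative. Off that neighborhood, $g-1$ is bounded away from zero. A small step would then contradict minimality.

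Thus there is a function $\tilde g=\sum_{x\in\mathcal E}w_x\Psi_Y(\cdot-x)$, with $w_x\ge0$, such that
$$\tilde g(p)=1,\qquad\tilde g'(p)=0\qquad(p\in\mathcal P).$$
Lemma A.1 forces $|\mathcal E|=N$ and $w_x>0$ for every $x$. It also shows that the zeros of $\tilde g-1$ are exactly the points of $\mathcal P$, and that each is double. The two functions now play symmetric roles. Each of $g-1$ and $\tilde g-1$ keeps one sign and vanishes exactly at the $N$ centers of the other.

*Equal spacing.* Let $\Delta$ be the least of the $N$ cyclic gaps of $\mathcal P$ and the $N$ cyclic gaps of $\mathcal E$. By the symmetry just noted, we may suppose that it is a gap of $\mathcal E$. Put $u_d(x)=\tilde g(x+d)-\tilde g(x)$.

For $0<d<\Delta$, the $2N$ points $p-d$ and $p$, with $p\in\mathcal P$, interlace on the circle. The values
$$u_d(p-d)=1-\tilde g(p-d),\qquad u_d(p)=\tilde g(p+d)-1$$
are nonzero and alternate in sign. Hence $u_d$ has at least $2N$ zeros on the circle. Let $d\uparrow\Delta$. By Hurwitz's theorem, $u_\Delta$ either vanishes identically or has at least $2N$ zeros there, counting multiplicities.

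The sets $\mathcal E$ and $\mathcal E-\Delta$ share a point, so $u_\Delta$ is a combination of at most $2N-1$ translates of $\Psi_Y$. By Lemma A.1, $u_\Delta\equiv0$. The zero set $\mathcal P$ of $\tilde g-1$ is therefore invariant under translation by $\Delta$. None of its gaps is smaller than $\Delta$, so it is equally spaced and $\Delta=Y/N$.

*The bound.* Add the inequalities $g\ge1$ at the $N$ midpoints of the gaps of $\mathcal P$. The result is $\sigma(Y/N)\sum b_\nu\ge N$. Since $\eta$ decreases and $N\le r$,
$$\sum b_\nu\ge\frac Y{\pi\eta(Y/N)}\ge\frac Y{\pi\eta(Y/r)} .$$
QED
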